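# How Much Must an Experiment Publish? Policy Evaluation from Separately Written Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a multi-stage policy can be identified from $m$ experiments in different domains, each supplying the conditional law of one stage. Existing estimators use the datasets together. A completed experiment, however, usually leaves only a report, written without knowledge of the other experiments or of the target policy. We ask how long these reports must be. We assume finite state spaces, binary actions and final outcome, fixed $m$, and target-to-source density ratios at most $B$, where $B$ lies between 2 and the number $d$ of covariate values. Each experiment knows its own distribution or has enough samples to estimate it. For reports written with independent randomness, we determine the minimax error for all report lengths and state-space sizes, up to a logarithmic factor in the lengths and a small additive term. With binary intermediate outcomes, a small error $\epsilon\ge 1/d$ takes $\tilde\Theta(\min\{d,\,d^{1-1/m}(B/\epsilon^2)^{1/m}\})$ bits per experiment. A random seed agreed on in advance reduces this to $\tilde\Theta(\min\{d,B/\epsilon^2\})$. For fixed $B$ and $\epsilon$, a seed of $s$ bits gives $\tilde\Theta(1+(d/2^s)^{1-1/m})$.

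## 1 Introduction

Evidence about a treatment plan is often spread over studies that each examined one of its steps. The theories of transportability and data fusion describe when such evidence can be combined [2, 3]. Jung and Bellot [1] give a graphical criterion under which a policy value is obtained by chaining $m$ conditional laws, one from each experiment, and they develop a debiased estimator for it.

That estimator needs the experiments to cooperate. The regression at each stage is fitted to predictions from the next stage, and the density ratios are learned from records pooled across sites. Yet the studies to be combined were typically finished before anyone proposed combining them. What remains of each is a table, a fitted model, or a sample of real or synthetic records. For a single experiment, a small random sample is an adequate report. With several experiments, the analyst must follow one history through all the reports, and independent samples rarely contain the same history. Could a better summary avoid this difficulty?

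Federated causal inference has mostly studied sites that estimate the same kind of effect [4, 5]. Here the sites hold different factors of a product, which is closer to simultaneous communication [7–12]. Appendix A compares our results with that literature. Our contributions are the following.

1. **Sec. 3:** For uncoordinated reports, we give an estimator (Thm. 1) and a lower bound over all possible summaries (Thm. 2). They match up to a logarithmic factor in the report lengths and a small additive term. Each experiment's contribution to the error is multiplied by the compression ratios of all earlier stages.
2. **Sec. 4:** A shared seed removes this multiplication (Thm. 3). For binary intermediate outcomes we obtain the required report length with no seed, with an unlimited seed and, at fixed accuracy and overlap, with any seed length (Thm. 4).
3. **Sec. 5:** These conclusions extend to sufficiently large finite samples (Thm. 5).

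### 1.1 Preliminaries

The covariate $C$ takes $d\ge2$ values. The actions are $X_i\in\{\pm1\}$. The stage outcomes $W_i$ lie in finite sets $\mathcal W_i$ with at least two elements, and $W_m=Y\in\{0,1\}$. The histories are $Z_0=C$, $H_i=(Z_{i-1},X_i)$ and $Z_i=(H_i,W_i)$. Let $N_i$ be the number of values of $Z_i$, and let $N=N_m$.

If $P$ is a law on histories and $u$ is an initial segment of a history, $P(u)$ denotes its marginal probability. Mutual information is in nats. Constants may depend on $m$, and $\tilde\Theta$ also hides powers of $\log d$.

## 2 Policy Evaluation from Published Reports

Experiment $i$ has a law $P^i$ on $Z_i$, with conditional law $K_i(w\mid h)=P^i(w\mid h)$, taken to be uniform if $P^i(h)=0$. The analyst knows the target covariate law $P^0$ and the target policy $\pi_0$. The adjustment formula of [1, Sec. 4] expresses the policy value as
$$
\psi_0=\mathbb E_D[Y],\qquad D(z_m)=P^0(c)\prod_{i=1}^m\pi_0(x_i\mid z_{i-1})\,K_i(w_i\mid h_i). \tag{1}
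$$

**Definition 1 (Overlap).** *An instance $(P^0,\pi_0,P^1,\dots,P^m)$ has overlap $B\ge2$ if $D(h_i)\le B\,P^i(h_i)$ for all $i$ and $h_i$.*

This bounds the ratio nuisances $\omega^i$ of [1]. It implies $D(u)\le BP^i(u)$ for every initial segment $u$ of $z_i$, including $z_i$ itself.

**Definition 2 (Reporting scheme).** *A seed $\sigma$ is drawn independently of the instance. It is uniform on $\{0,1\}^s$, or has an arbitrary law if $s=\infty$.*

1. ***Publication:*** *Experiment $i$ computes a report $M_i$ from $P^i$, $\sigma$ and private randomness. The report is a word of a fixed prefix-free code, with expected length at most $\ell_i\ge2$ bits for every $P^i$.*
2. ***Evaluation:*** *The analyst computes $\hat\psi$ from the reports, $\sigma$, $P^0$, $\pi_0$ and private randomness.*

*$\mathrm{Risk}_s(\boldsymbol\ell)$ is the infimum over schemes of the supremum of $\mathbb E(\hat\psi-\psi_0)^2$ over instances with overlap $B$.*

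The case $s=0$ includes all deterministic summaries, as well as independently drawn subsamples and synthetic datasets. Our bounds are stated in terms of
$$
\Lambda_s(\boldsymbol\ell)=\min\Big\{1,\ \sum_{k:\ \ell_k<N_k}\frac{B}{\ell_k}\prod_{i<k}\max\Big(1,\frac{N_i}{2^s\ell_i}\Big)\Big\}, \tag{2}
$$
where the products equal 1 if $s=\infty$.

## 3 Combining uncoordinated reports

### 3.1 Estimation

**Definition 3 (Uncoordinated sampling).** *Let $r_i=\ell_i/(48\log_2N)$.*

1. ***Rounding:*** *Let $\tilde K_i$ be $K_i$ rounded down to multiples of $N^{-3}$. Let $a_i(z)$ be the least power of two that is at least $P^i(z)+1/N_i$.*
2. ***Publication:*** *Independently for each $z=(h,w)$, experiment $i$ publishes $(z,\tilde K_i(w\mid h),a_i(z))$ with probability $p_i(z)=\min\{1,r_ia_i(z)\}$.*
3. ***Evaluation:*** *The analyst evaluates (1) with $K_i$ replaced by $\tilde K_i/p_i$ on published entries and by zero elsewhere. She clips the result to $[0,1]$.*

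**Theorem 1 (Guarantee without a seed).** *For every $B\ge 2$, the scheme in Def. 3 shows that*
$$
\mathrm{Risk}_0(\boldsymbol\ell)\le\Lambda_0\Big(\frac{\boldsymbol\ell}{48\log_2N}\Big)+\frac{m^2}{N^4}.
$$

### 3.2 Lower bound

Our main result is that no other summary does substantially better.

**Theorem 2 (Lower bound for all reports).** *There are constants $c_m,A_m>0$ such that, for $2\le B\le d$, all $\boldsymbol\ell$, and all $s\in\{0,1,\dots,\infty\}$,*
$$
\mathrm{Risk}_s(\boldsymbol\ell)\ge c_m\,\Lambda_s(A_m\boldsymbol\ell).
$$
*This holds even if every experiment randomizes its actions uniformly and has a known law of $H_i$.*

With pooled data, the leading variance in [1] is a sum of one term per experiment. In (2) with $s=0$, the $k$th term is multiplied by the compression ratio $N_i/\ell_i$ of every earlier experiment that compresses its table. The overlap constant enters only once.

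**Example 1 (Two-stage treatment).** Suppose that $m=2$ and both reports are well below their full table sizes. Ignoring logarithms, the minimax error is the smaller of 1 and
$$
\frac B{\ell_1}+\frac{BN_1}{\ell_1\ell_2}.
$$
Error $\epsilon$ therefore requires $\ell_1\ell_2\gtrsim BN_1/\epsilon^2$. Either trial can publish a short report, but only if the other publishes a long one. ∎

## 4 Combining coordinated reports

A shared seed lets the experiments publish synthetic records that the analyst can join exactly. Experiment $i$ does not know which history the analyst will need, but overlap lets it list a few candidates.

Regard a trajectory as a string of $2m+1$ symbols. In one *round*, the seed assigns an independent $\mathrm{Exp}(1)$ variable $E(u)$ to each nonempty initial segment $u$. To *draw from $p$ after $u$* means to choose the symbol $v$ that minimizes $E(uv)/p(v)$. Let $\Pi(u)$ be the product of $E(u')$ over the nonempty initial segments $u'$ of $u$, including $u$.

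**Definition 4 (Coordinated sampling).** *Given $\epsilon\in(0,1)$, set $\delta=\epsilon/(12m^2)$, $L=\ln(1/\delta)$, $\alpha_-=\delta^{2m+1}$ and $\alpha_+=BL^{2m}$. Perform $\lceil\epsilon^{-2}\rceil$ independent rounds as follows.*

1. ***Selection:*** *Experiment $i$ lists each value $h$ of $H_i$ with $P^i(h)>0$ such that $\Pi(u)/P^i(u)\in[\alpha_-,\alpha_+]$ for all nonempty initial segments $u$ of $h$.*
2. ***Publication:*** *For each listed $h$, it draws $w$ from $K_i(\cdot\mid h)$ after $h$. It publishes $(h,w)$ and the round number.*
3. ***Evaluation:*** *The analyst builds a trajectory, drawing $C$ from $P^0$ and the actions from $\pi_0$ by the same rule. She looks up each $W_i$ in report $i$. The round returns $Y$, or zero if a lookup fails.*

*The estimate is the average over the rounds.*

**Theorem 3 (Guarantee with a seed).** *For every $B\ge2$ and $\epsilon\in(0,1)$, the scheme in Def. 4 has mean squared error at most $\epsilon^2$ under overlap $B$. Each experiment publishes $O(B\epsilon^{-2}\log^{4m-1}(B/\epsilon))$ records in expectation, regardless of $N$. Each record takes $O(\log(N/\epsilon))$ bits.*

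Let $\ell^*_s$ be the least common report length for which $\mathrm{Risk}_s\le\epsilon^2$.

**Theorem 4 (The value of coordination).** *There is $\epsilon_m>0$ such that the following holds when all $W_i$ are binary, $2\le B\le d$, and $1/d\le\epsilon\le\epsilon_m$.*

1. $\ell_0^*=\tilde\Theta\big(\min\{d,\ d^{1-1/m}(B/\epsilon^2)^{1/m}\}\big)$.
2. $\ell_\infty^*=\tilde\Theta\big(\min\{d,\ B/\epsilon^2\}\big)$.
3. *For fixed $B$ and $\epsilon$, uniformly in $s$,* $\ \ell_s^*=\tilde\Theta\big(1+(d/2^s)^{1-1/m}\big)$.

At fixed accuracy and overlap, three uncoordinated trials need about $d^{2/3}$ bits each. With about $\log_2d$ shared bits, polylogarithmic reports suffice. When $B/\epsilon^2\ge d$, essentially the full tables are needed in either case.

## 5 Reports from finite samples

Now suppose that each experiment has only $n$ independent records from $P^i$, and that the datasets are independent. Let $\#_i(z)$ be the number of records equal to $z$, and define
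$$
\nu=\lceil3\ln(2mNn)\rceil,\qquad \hat P^i(z)=\frac{\#_i(z)+\nu}{n+\nu N_i}.
$$

**Theorem 5 (Finite samples).** *The lower bound of Thm. 2 holds for every $n$. Conversely, let $n\ge\nu N$, and take a scheme with output in $[0,1]$ and mean squared error at most $\Xi$ under overlap $8^mB$. Applied to $\hat P^1,\dots,\hat P^m$, on any instance with overlap $B$, it satisfies*
$$
\mathbb E(\hat\psi-\psi_0)^2\le2\Xi+5m^2\Big\{\frac Bn+\Big(\frac{B\nu N}{n}\Big)^2\Big\}.
$$

Hence the report lengths in Thm. 4 remain correct once $n$ exceeds a constant times $B/\epsilon^2+B\nu N/\epsilon$.

## 6 Conclusion

Experiments that jointly identify a policy value may need long reports for that value to be recovered, even when they are randomized and overlap well with the target. We determined this cost in finite state spaces and showed that a seed fixed before publication removes its polynomial dependence on the state space.

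The results are worst-case and concern information, not running time. Our constants grow rapidly with $m$, and the logarithmic factors in Thm. 3 are not optimized. We have not determined the joint dependence on $s$, $B$ and $\epsilon$ for intermediate seed lengths, or the optimal report length for samples smaller than Thm. 5 requires.

## A Related Work

Federated causal estimators combine site-level summaries of treatment effects [4, 5], and [6] studies data release for off-policy evaluation. We know of no earlier bounds on report length for the chained formula (1). Gopalan et al. [12] study the communication needed to estimate an expectation under a product of two distributions, assuming shared randomness.

Without shared randomness, the general lower bound for simultaneous messages is the square root of the deterministic cost [7, 8]. In the setting of Thm. 4 this cannot exceed about $\sqrt d$, which our bound surpasses for $m\ge3$.

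The exponent $1-1/m$ has a recent precedent. Montealegre et al. [10] prove it for unambiguous protocols, including quantum ones, for a multiparty version of the index coordination relation of Gavinsky et al. [9]. There the referee must exhibit a coordinate at which she knows the players' bits. An average might be estimable without learning any coordinate, so that result does not give Thm. 2. Our bound also covers nested inputs of unequal sizes, unequal report lengths, accuracy, overlap and bounded seeds.

Our proof borrows three ideas. Masking the coordinates that a protocol favors comes from [9]. Giving the referee noisy parities of the players' labels follows Kallaugher et al. [11], whose hardness comes from hidden permutations and survives shared randomness. Identity (4) below is a form of the conservation law behind channel polarization [13]. The new step is Lemma 2, which multiplies the information losses along nested histories.

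Def. 3 is a Horvitz–Thompson estimator, and the contrast between independent and coordinated samples is familiar for database joins [14, 15]. Def. 4 uses standard exponential-race sampling, as in [16], together with a rule for listing the histories that an unknown target could reach. The upper bound in Thm. 4(3) combines Newman's seed reduction [17] with a collision argument as in [18].

## B Proofs

### B.1 Proof for Theorem 1

**Length.** We have $\sum_za_i(z)\le4$, so at most $4r_i$ entries are published in expectation. Since $N\ge8$, there are at most $N(N^3+1)(\log_2N+2)\le N^5$ possible entries. Each takes at most $6\log_2N$ bits, including a continuation flag. With one terminating bit, the expected length is at most $1+\ell_i/2\le\ell_i$.

**Error.** Let $\xi_i(z)=\mathbb 1\{z\text{ is published by }i\}/p_i(z)$. These variables are independent with mean one. Define
$$
\tilde D(z_k)=P^0(c)\prod_{i\le k}\pi_0\tilde K_i\ \le D(z_k),\qquad \tilde v(z_k)=\sum_{z_m\text{ extending }z_k}y\prod_{i>k}\pi_0\tilde K_i\ \in[0,1].
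$$
Let $\Psi_k=\sum_{z_k}\tilde D(z_k)\tilde v(z_k)\prod_{i\le k}\xi_i(z_i)$. Then $\Psi_m$ is the unclipped estimate. Rounding removes mass at most $|\mathcal W_i|N^{-3}$ at stage $i$, so the constant $\Psi_0$ is within $mN^{-2}$ of $\psi_0$.

The sequence $\Psi_k$ is a martingale with increments
$$
\Psi_k-\Psi_{k-1}=\sum_{z_k}\tilde D(z_k)\tilde v(z_k)\{\xi_k(z_k)-1\}\prod_{i<k}\xi_i(z_i).
$$
Given the earlier reports, the summands are independent and centered. Therefore
$$
\mathbb E(\Psi_k-\Psi_{k-1})^2\le\sum_{z_k}D(z_k)^2\Big(\frac1{p_k(z_k)}-1\Big)\prod_{i<k}\frac1{p_i(z_i)}.
$$
Here $1/p_i\le\max(1,N_i/r_i)$. The factor $1/p_k-1$ vanishes if $r_k\ge N_k$, and is always at most $1/(r_kP^k(z_k))$. Overlap gives $\sum_{z_k}D(z_k)^2/P^k(z_k)\le B$. Summing over $k$ and adding the squared bias proves the bound, since clipping cannot increase the error and keeps it at most 1. ∎

### B.2 Proof for Theorem 2

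#### B.2.1 Two information inequalities

Let $f$ be uniform on $\{\pm1\}^T$ for a finite ordered set $T$, and let $M$ be jointly distributed with $f$. Put $b_t=\mathbb E[f(t)\mid M,f_{<t}]$. The *profile* of $(f,M)$ is $\beta(t)=\mathbb E b_t^2\in[0,1]$.

**Lemma 1 (Profiles).** *(a) $\sum_t\beta(t)\le2I(f;M)$. (b) If $(f',M')$ is an independent pair on the same $T$ with profile $\beta'$, then the coordinatewise product $ff'$ satisfies*
$$
I(ff';M,M')\le\sum_t\beta(t)\beta'(t).
$$

*Proof of Lemma 1.* Let $\kappa(b)$ be the Kullback–Leibler divergence of a sign with mean $b$ from a fair sign. Pinsker's inequality and the $\chi^2$ bound give $b^2/2\le\kappa(b)\le b^2$. By the chain rule, $I(f;M)=\sum_t\mathbb E\kappa(b_t)$, which proves (a).

For (b), apply the chain rule to the uniform vector $ff'$. In term $t$, conditioning on both $f_{<t}$ and $f'_{<t}$ can only reduce the conditional entropy. The conditional mean of $f(t)f'(t)$ is then $b_tb'_t$. Thus term $t$ is at most $\mathbb E\kappa(b_tb'_t)\le\beta(t)\beta'(t)$. □

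Next, consider a rooted tree with levels $T_0,\dots,T_k$, where $T_0$ contains only the root. Write $t_i$ for the ancestor in $T_i$ of a leaf $t\in T_k$. Let $(f_i,M_i)$, $1\le i\le k$, be independent pairs, with $f_i$ uniform on $\{\pm1\}^{T_i}$ and with profiles $\beta_i$. Fix a nonempty set $G\subseteq T_k$. Independently, draw a fair sign $\theta$ and i.i.d. signs $\eta(t)$ with mean $\rho$. Define
$$
g(t)=\theta\,\eta(t)\prod_{i\le k}f_i(t_i)\quad(t\in G),\qquad g(t)=0\quad(t\notin G). \tag{3}
$$

**Lemma 2 (Information losses multiply).**
$$
I(\theta;g,M_1,\dots,M_k)\le\rho^2\Big(\sum_{t\in G}\beta_k(t)\Big)\prod_{i<k}\Big(2\max_{t\in G}\beta_i(t_i)\Big).
$$

*Proof of Lemma 2.* For $y\in\{\pm1\}^{T_i}$, define
$$
O_i(y)=\Big(M_{i+1},\dots,M_k,\ \big(y(t_i)\,\eta(t)\textstyle\prod_{j>i}f_j(t_j)\big)_{t\in G}\Big).
$$
Let $I_i=I(y;O_i(y))$ for an independent uniform $y$. We must bound $I_0$.

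Fix $1\le i\le k$. For each fixed $\zeta\in\{\pm1\}^{T_i}$, the variable $O_i(\zeta f_i)$ is an invertible function of $O_i(f_i)$. Its law does not depend on $\zeta$, because $\zeta f_i$ is uniform.

Now let $\zeta$ be random, with any law, and independent of everything else. Write $O=O_i(\zeta f_i)$. Since $\zeta$ is independent of $M_i$, and also of $O$,
$$
I(\zeta;M_i,O)+I(M_i;O)=I(\zeta,M_i;O)=I(M_i;O\mid\zeta)=I(M_i;O_i(f_i)). \tag{4}
$$
The right side does not depend on the law of $\zeta$. If $\zeta$ is uniform, then $f'=\zeta f_i$ is independent of $(f_i,M_i)$, so $I(M_i;O)=0$. Hence the uniform law maximizes $I(\zeta;M_i,O)$.

Another choice is to draw $y$ uniformly on $\{\pm1\}^{T_{i-1}}$ and let each node of $T_i$ inherit its parent's sign. Then $(M_i,O)=O_{i-1}(y)$, and the information equals $I_{i-1}$. Comparing the two choices and applying Lemma 1(b),
$$
I_{i-1}\le I\big(f_if';\,M_i,O_i(f')\big)\le\sum_{t\in T_i}\beta_i(t)\beta'(t),
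$$
where $\beta'$ is the profile of $(f',O_i(f'))$.

This profile vanishes except at the level-$i$ ancestors of $G$, because $O_i(f')$ depends on no other coordinates of $f'$. By Lemma 1(a), its sum is at most $2I_i$. For $i<k$ we obtain $I_{i-1}\le2I_i\max_{t\in G}\beta_i(t_i)$. For $i=k$ we have $\beta'=\rho^2$ on $G$, so $I_{k-1}\le\rho^2\sum_{t\in G}\beta_k(t)$. Combining these inequalities proves the lemma. □

#### B.2.2 The hard instances

Set $a=(8m6^m)^m$, $A_m=128a$ and $\gamma=1/(2m)$. Fix $k$ with $A_m\ell_k<N_k$, and let
$$
\tau=\frac B{\ell_k}\prod_{i<k}\max\Big(1,\frac{N_i}{2^s\ell_i}\Big).
$$
It suffices to bound the risk below by a constant times $\min(1,\tau)$, because (2) has at most $m$ terms.

**Experiments.** Discard at most one element of $\mathcal W_i$ and write $W_i=(V_i,R_i)$, where $R_i$ is a sign and $V_i$ takes $\lfloor|\mathcal W_i|/2\rfloor$ values. In particular, $V_m$ is constant and $R_m=2Y-1$. Let $T_i$ be the range of $U_i=(C,V_1,\dots,V_i)$. These sets form the levels of a tree, and $6^{-m}N_i\le|T_i|\le N_i$.

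Take sign functions $f_i$ on $T_i$, with $f_i\equiv1$ for $i>k$, and set $R_0=1$. In experiment $i$, the pair $(H_i,V_i)$ is uniform over the retained values, and
$$
\mathbb E[R_i\mid H_i,V_i]=\begin{cases}\gamma R_{i-1}f_i(U_i),&i<m,\\ \gamma X_mR_{m-1}f_m(U_m),&i=m.\end{cases}
$$
Thus $P^i$ depends only on $f_i$.

**Target.** Let $P^0$ be uniform on a set $\mathcal C'$ of $\lceil2d/B\rceil$ covariate values. The policy chooses $X_1,\dots,X_{m-1}$ by fair coins and sets $\mathbb E[X_m\mid Z_{m-1}]=\gamma g(U_k)$, for a function $g:T_k\to\{-1,0,1\}$. This is a valid policy even when $k=m$, since $V_m$ is constant. Overlap holds because
$$
D(h_i)/P^i(h_i)\le(B/2)(1+\gamma)^m\le B.
$$

These instances arise from causal models without hidden confounding, in which domain $i$ shares the mechanism of $W_i$ with the target and all its other variables are independent noise. In particular, recording variables after stage $i$ adds no information.

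Let $T'\subseteq T_k$ be the leaves whose covariate lies in $\mathcal C'$, so that $|T'|\le3N_k/B$. Given $U_m$, the signs $R_i$, $i<m$, form a Markov chain independent of $X_m$. Multiplying conditional means gives
$$
\psi_0=\frac12+\frac{\gamma^{m+1}}{2|T'|}\sum_{t\in T'}g(t)\prod_{i\le k}f_i(t_i). \tag{5}
$$

#### B.2.3 Choosing the target against a scheme

Fix a scheme, and draw $f_1,\dots,f_k$ independently and uniformly. Given the seed, the pairs $(f_i,M_i)$ are independent. Let $\beta_i(\cdot\mid\sigma)$ be their conditional profiles, and let $\bar\beta_i$ be the averages over $\sigma$. By Lemma 1(a) and the entropy bound for prefix-free codes,
$$
\sum_t\bar\beta_i(t)\le2I(f_i;M_i\mid\sigma)\le2\ell_i.
$$

Call a leaf $t$ *good* if $\bar\beta_i(t_i)\le4m\ell_i/|T_i|$ for all $i\le k$. By Markov's inequality, at least half of the leaves are good. Let $\mathcal C'$ consist of the covariate values with the most good leaves, and let $G$ be the set of good leaves in $T'$. Then $|G|\ge|T'|/2$. These choices depend on the scheme but not on the realized seed. Draw $g$ as in (3).

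For every seed value, $\beta_i(\cdot\mid\sigma)\le\min(1,2^s\bar\beta_i)$, where we use only the bound 1 if $s=\infty$. Apply Lemma 2 conditionally on $\sigma$. Use this pointwise bound for $i<k$, and then average the factor for $i=k$ over $\sigma$. This gives
$$
I(\theta;g,M_1,\dots,M_k\mid\sigma)\le\rho^2|G|\,q,\qquad q:=a\,\frac{\ell_k}{N_k}\prod_{i<k}\min\Big(1,\frac{2^s\ell_i}{N_i}\Big).
$$
Note that $q\le1/128$ and $|G|q\le3a/\tau$. Choose $\rho>0$ with
$$
\rho^2=\min\Big\{1,\frac1{8|G|q}\Big\}\ge\min\Big\{1,\frac{\tau}{24a}\Big\}.
$$

The analyst's inputs $(P^0,\pi_0)$ are determined by $g$. The seed is independent of $\theta$, and given the seed the reports with $i>k$ are independent of all the variables above. Her total information about $\theta$ is therefore at most $1/8$. By Lemma 1(a) with a single coordinate, her posterior mean of $\theta$ has second moment at most $1/4$. Every estimate of $\theta$ thus has mean squared error at least $3/4$.

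By (5), $\psi_0=\frac12+\lambda\theta\bar\eta$, where $\bar\eta$ is the average of $\eta$ over $G$ and $\lambda=\gamma^{m+1}|G|/(2|T'|)\ge\gamma^{m+1}/4$. If $\rho=1$, then $\bar\eta=\rho$. Otherwise, $\mathrm{Var}(\bar\eta)\le1/|G|=8q\rho^2\le\rho^2/16$. The triangle inequality in $L_2$ now gives
$$
\|\hat\psi-\psi_0\|_2\ge\big\|\hat\psi-\tfrac12-\lambda\rho\theta\big\|_2-\lambda\|\bar\eta-\rho\|_2\ge\lambda\rho\Big(\frac{\sqrt3}2-\frac14\Big)\ge\frac{\lambda\rho}2.
$$
Every realization of the prior has overlap $B$. The worst-case error is therefore at least $\frac1{64}\gamma^{2m+2}\min\{1,\tau/(24a)\}$. ∎

### B.3 Proof for Theorem 3

**Error.** In one round, consider the ideal trajectory obtained by drawing every symbol from its conditional law under $D$. Let $u_j$ be its first $j$ symbols, and let $\xi_j$ be the minimum attained at step $j$.

The minimum of the variables $E(uv)/p(v)$ is $\mathrm{Exp}(1)$ and is independent of the minimizer, which has law $p$. Each step uses fresh variables. Hence the trajectory has law $D$, each $\xi_j$ is $\mathrm{Exp}(1)$, and
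$$
\Pi(u_j)=D(u_j)\,\xi_1\cdots\xi_j.
$$

Each event $\xi_j\notin[\delta,L]$, for $j\le2m$, has probability at most $2\delta$. Each event $D(u_j)<\delta P^i(u_j)$, for $j\le2i$, has probability at most $\delta$. The union of all these events has probability at most $4m\delta+m(m+1)\delta\le\epsilon/2$.

Outside this union, overlap gives
$$
\Pi(u_j)/P^i(u_j)\in[\delta^{j+1},BL^j]\subseteq[\alpha_-,\alpha_+]\qquad(j\le 2i).
$$
Every lookup then succeeds, and the analyst reproduces the ideal trajectory. The average over rounds therefore has bias at most $\epsilon/2$ and variance at most $\epsilon^2/4$.

**Length.** Fix a value $h$ of $H_i$ with $P^i(h)>0$, and let $u_1,\dots,u_{2i}$ now denote its initial segments. Put $\chi_j=\ln\{\Pi(u_j)/P^i(u_j)\}$. The density of $\ln E(u)$ at $x$ is at most $e^x$, and the map from $(\ln E(u_j))_j$ to $(\chi_j)_j$ has unit Jacobian. The joint density of the $\chi_j$ is thus at most $P^i(h)e^{\chi_{2i}}$.

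Integrating over the cube $[\ln\alpha_-,\ln\alpha_+]^{2i}$ yields
$$
\Pr(h\text{ is listed})\le P^i(h)\,\alpha_+\ln^{2i-1}(\alpha_+/\alpha_-).
$$
Sum over $h$ and over the rounds, and use $\ln(\alpha_+/\alpha_-)\le\ln B+(4m+1)L$. The resulting bound holds for every $P^i$. ∎

### B.4 Proof for Theorem 4

Here $N_i=4^id$.

**Lower bounds.** Choose $\epsilon_m^2<\min(1,c_m)$. By the term $k=m$ of Thm. 2, error $\epsilon^2$ with common length $\ell$ requires either $A_m\ell\ge d$ or
$$
c_m\frac B{A_m\ell}\max\Big(1,\frac d{2^sA_m\ell}\Big)^{m-1}\le\epsilon^2.
$$
Together with $\ell\ge2$, this gives all three lower bounds.

**Upper bounds in 1 and 2.** Apply Thm. 1 with each $r_i$ equal to $\min\{N,(2mBN^{m-1}/\epsilon^2)^{1/m}\}$. The term $\Lambda_0$ is then at most $\epsilon^2/2$, and so is the additive term, since $\epsilon\ge1/d$. This proves 1. For 2, use the shorter of this scheme and that of Thm. 3.

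**Upper bound in 3.** Constants may now depend on $B$ and $\epsilon$. Let $\epsilon'$ be a sufficiently small constant multiple of $\epsilon$, and let $n_0=\lceil N^2/\epsilon'\rceil$.

First, each party rounds its own input to multiples of $1/n_0$. For $P^0$ and each conditional law in $\pi_0$ and $K_i$, round down and give the leftover mass to the largest entry. This at most doubles any probability and moves the law by at most $\epsilon'$ in total variation. For the law of $H_i$, halve the probabilities, round up, and give the remaining mass to a fixed point. The rounded instance has overlap $2^{2m+1}B$, and its value is within $(2m+1)\epsilon'$ of $\psi_0$. There are $\exp\{O(N\log N)\}$ rounded instances.

Apply Thm. 3 with this overlap and accuracy $\epsilon'$. Replace by an empty report any report longer than $1/\epsilon'^2$ times its expected-length bound. Reports now always have $O(\log N)$ bits, and Markov's inequality bounds the mean squared error by $(m+1)\epsilon'^2$. By Hoeffding's inequality and a union bound, there is a list of $Q=O(N\log N)$ seeds whose average squared error is at most $(m+2)\epsilon'^2$ on every rounded instance. Take $Q$ to be a power of two.

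If $2^s\ge Q$, use the shared bits to select a seed from the list. Otherwise, split the list into $2^s$ groups of size $Q'=Q/2^s$ and use the shared bits to select a group. Each experiment keeps each seed in the group independently with probability
$$
p=\min\{1,(2\ln(1/\epsilon')/Q')^{1/m}\},
$$
and publishes the corresponding reports with their indices.

With probability at least $1-\epsilon'^2$, some seed is kept by all experiments. The analyst picks one of these uniformly, and outputs zero if there is none. By symmetry, conditionally on there being one, her choice is uniform on the list. The total mean squared error is $O(\epsilon'^2)$, and the expected length is $O(Q'^{\,1-1/m}\log N)$. ∎

### B.5 Proof for Theorem 5

An experiment that knows $P^i$ can simulate $n$ records, so the lower bound carries over. For the upper bound, let $\hat K_i$, $\hat D$ and $\psi_{\rm plug}$ be the kernels, target law and value of the fitted instance.

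**The fitted instance has overlap.** By the Chernoff bounds and a union bound, with probability at least $1-2mNe^{-3\nu/8}\ge1-1/n$, all $i$ and $z$ satisfy
$$
\tfrac12\{nP^i(z)+\nu\}\le\#_i(z)+\nu\le2\{nP^i(z)+\nu\}.
$$
Put $\iota=\nu/n$. On this event, for $z=(h,w)$ and using $n\ge\nu N$,
$$
\hat K_i(w\mid h)\le4\,\frac{P^i(z)+\iota}{P^i(h)+\iota},\qquad \hat P^i(h)\ge\frac{P^i(h)+\iota}4.
$$
Overlap of the true instance gives
$$
\{D(h)+B\iota\}\frac{P^i(z)+\iota}{P^i(h)+\iota}\le\{D(h)+B\iota\}K_i(w\mid h)+B\iota\le D(z)+2B\iota.
$$
Since $\pi_0\le1$, induction on $i$ yields $\hat D(z_i)\le8^i\{D(z_i)+B\iota\}$. Consequently,
$$
\hat D(h_i)\le8^{i-1}B\{P^i(h_i)+\iota\}\le8^mB\,\hat P^i(h_i).
$$
It follows that $\mathbb E(\hat\psi-\psi_{\rm plug})^2\le\Xi+1/n$.

**The fitted value is accurate.** Replacing the kernels one at a time gives $\psi_{\rm plug}-\psi_0=\sum_i\Delta_i$, where
$$
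\Delta_i=\sum_hD(h)\sum_w(\hat K_i-K_i)(w\mid h)\,\hat v_i(h,w).
$$
Here $\hat v_i\in[0,1]$ is the continuation value under the later fitted kernels, so it is independent of dataset $i$.

Condition on $\hat v_i$ and on the counts $\#_i(h)$. The inner sums are then independent across $h$. Each has absolute mean at most $\nu|\mathcal W_i|/(\#_i(h)+2)$ and variance at most $1/(\#_i(h)+2)$.

A binomial variable $J$ with parameters $(n,p)$ satisfies
$$
\mathbb E\frac1{(J+2)^2}\le\mathbb E\frac1{(J+1)(J+2)}\le\frac1{(np)^2}.
$$
Minkowski's inequality and overlap therefore give
$$
\|\Delta_i\|_2\le\Big(\sum_h\frac{D(h)^2}{nP^i(h)}\Big)^{1/2}+\sum_h\frac{\nu|\mathcal W_i|D(h)}{nP^i(h)}\le\sqrt{\frac Bn}+\frac{B\nu N}n,
$$
where the sums run over $h$ with $D(h)>0$. Summing over $i$ and using $(x+y)^2\le2x^2+2y^2$ together with $B\ge2$ completes the proof. ∎
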